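# THE SZLENK INDEX AND THE OPTIMAL NUMBER OF PARALLEL ITERATIONS FOR LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on the unit ball of a real Banach space $E$, with an operator that is monotone and Lipschitz on $E$. We study the smallest dual gap that a deterministic method can guarantee after $N$ iterations, when each iteration may evaluate the operator at any finite number of points. If $E$ is reflexive and its dual has finite Szlenk index at every scale, this gap is, up to constants, the square of the scale at which the index drops to $N$. In every other space it is at least a constant times $(\log N)^{-2}$, and this order is attained in $c_0$. It follows that in $L_p[0,1]$, $1<p<\infty$, the optimal rate is exactly $N^{-2/\max\{p,2\}}$. An averaged Popov subgradient extragradient algorithm attains it with one evaluation per iteration. In $\ell_p$, $1<p<2$, parallel evaluations improve the optimal rate from $N^{-1}$ to $N^{-2/p}$.

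**Keywords.** Popov subgradient extragradient algorithm; Monotone variational inequality; Parallel complexity; Szlenk index.

**2020 Mathematics Subject Classification.** 47J20, 47H05, 46B20, 90C60.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B$, and let $A:E\to E^*$ be monotone and $1$-Lipschitz. We consider the Variational Inequality (VI)

$$\text{find } x^*\in B \text{ such that } \langle Ax^*,y-x^*\rangle\ge 0,\quad \forall y\in B. \tag{1.1}$$

This is the equilibrium problem for the bifunction $f(x,y)=\langle Ax,y-x\rangle$. The accuracy of $x\in B$ is measured by the dual gap

$$\operatorname{gap}(x)=\sup_{u\in B}\langle Au,x-u\rangle,$$

which is nonnegative and vanishes exactly at the solutions.

Much of the work on VI (1.1) aims at cheaper iterations. The extragradient method [1] evaluates $A$ twice per iteration, and Popov's method [2] only once. The subgradient extragradient method [3] replaces one projection onto the feasible set by a projection onto a half-space. Malitsky and Semenov [4] combined the two savings, and Hieu [5] did so for equilibrium problems. Ogbuisi [6] carried the combined algorithm to 2-uniformly convex and uniformly smooth Banach spaces.

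This leaves two questions. Does a single evaluation per iteration increase the number of iterations needed? Which property of the space governs that number?

The rate $1/N$ is attained in the 2-uniformly convex setting [7] and is optimal in Hilbert spaces [7, 8]; see [9] for higher-order analogues. Upper bounds in $\ell_p$ geometry are given in [10], and a lower bound on the $\ell_1$ ball for operators that are Lipschitz in the Euclidean norm is given in [11]. For convex minimization, non-Euclidean lower bounds appear in [12]. Parallel lower bounds, with the number of evaluations per iteration bounded in terms of the dimension, appear in [13, 14]. These results do not give the rate for VI (1.1) in a general Banach space, or a matching lower bound in $L_p$ for $p>2$.

We use the following model. In iteration $k$, a *method* chooses a finite set $X_k\subset E$, as a deterministic function of the earlier answers, and receives the values of $A$ on $X_k$. After $N$ iterations it returns a point $\bar x\in B$. Put

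$$R_N(E)=\inf_{\text{methods}}\ \sup_A\ \operatorname{gap}(\bar x),$$

where $A$ ranges over the monotone $1$-Lipschitz operators for which (1.1) is solvable. Define $R_N^1(E)$ in the same way with each $X_k$ a singleton, so that $R_N(E)\le R^1_N(E)$.

The purpose of this paper is to prove the following statements for $N\ge3$. The numbers $\delta_N(E)$, defined in Section 2 for reflexive $E$, invert the Szlenk index [15] of $E^*$. The symbol $\asymp$ means equality up to positive factors independent of $N$.

1. If $E$ is reflexive and $\delta_N(E)\to0$, then $R_N(E)\asymp\delta_N(E)^2$. In every other space, $R_N(E)\ge c_E(\log N)^{-2}$ with $c_E>0$ (Theorem 4.5).
2. The last bound is sharp: $R_N(c_0)\asymp(\log N)^{-2}$ (Theorem 4.7).
3. For $1<p<\infty$, $R_N(L_p[0,1])\asymp R^1_N(L_p[0,1])\asymp N^{-2/\max\{p,2\}}$. For $1<p<2$, $R_N(\ell_p)\asymp N^{-2/p}$, whereas $R_N^1(\ell_p)\asymp N^{-1}$ (Corollary 5.3).

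By the renorming theorem of [16], a separable space therefore admits a polynomial rate in this model exactly when it is reflexive and has an equivalent uniformly Kadec–Klee norm.

The model counts only iterations. We do not bound the sizes of the sets $X_k$ or the cost of other computations, and we do not determine $R_N^1(c_0)$.

There are two main new ingredients. The first is a nonlinear monotone operator on $\mathbb R^n$ that reveals one coordinate at a time and has a Lipschitz constant on $\ell_p^n$ independent of $n$ (Lemma 4.3). The second shows that for $p=\infty$ a factor $\log^2n$ is unavoidable (Lemma 4.6).

We also use several known ideas: resisting oracles [17], zero-chains [18], James's construction in nonreflexive spaces [19], accuracy certificates [20], and the Gaussian second moment method. One of the two logarithms in Lemma 4.6 is akin to the logarithmic Lipschitz constant of soft-max maps [21].

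## 2. PRELIMINARIES

Let $E$ be reflexive and $\delta>0$. For a weakly compact set $K$, let $K'_\delta$ consist of those $x\in K$ for which $\operatorname{diam}(V\cap K)>\delta$ for every weak neighbourhood $V$ of $x$. This set is again weakly compact. Put

$$B^0_\delta=B,\qquad B_\delta^{j+1}=(B_\delta^j)'_\delta,$$

$$\operatorname{Sz}(\delta)=\inf\{j\in\mathbb N:B^j_\delta=\emptyset\},\qquad \delta_N=\delta_N(E)=\inf\{\delta>0:B_\delta^N=\emptyset\}.$$

When finite, $\operatorname{Sz}(\delta)$ is the Szlenk index of $E^*$ at scale $\delta$. The sequence $\{\delta_N\}$ is nonincreasing. It tends to zero if and only if $\operatorname{Sz}(\delta)<\infty$ for all $\delta>0$.

**Lemma 2.1.** *Let $E$ be reflexive.*

i. *$\delta_{mN}\ge\delta_N/m$ for all positive integers $m,N$.*

ii. [22] *If $\delta_N\to0$, then there are $C,r>0$ with $\operatorname{Sz}(\delta)\le C\delta^{-r}$ for $0<\delta\le1$.*

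*Proof of* i. The definition gives $K'_\delta+L\subset(K+L)'_\delta$ for weakly compact $K,L$. Hence the sum of $m$ copies of $B_\delta^N$ lies in the $mN$-th derived set of $mB$, which is $mB^{mN}_{\delta/m}$. □

Suppose that $\operatorname{Sz}(\delta)<\infty$, and let $D\subset B$ be nonempty and weakly compact. The *depth* of $D$ is

$$j(D)=\max\{j:D\cap B^j_\delta\ne\emptyset\}.$$

Fix a *centre* $y(D)\in D\cap B_\delta^{j(D)}$. Given $g\in E^*$ and $\eta>0$, a *$(g,\eta)$-splitting* of $D$ is a finite cover of $D$ by nonempty weakly compact subsets $D'$ such that

$$\operatorname{diam}\big(D'\cap B_\delta^{j(D)}\big)\le\delta,\qquad \operatorname{diam}g(D')\le\eta .$$

Splittings exist. Indeed, $D$ misses $B_\delta^{j(D)+1}$, so each point of $D$ has a weakly closed neighbourhood with both properties. Finitely many of these neighbourhoods cover $D$.

**Lemma 2.2.** *Let each of $D_1,D_2,\dots$ belong to a splitting of its predecessor, starting from $D_0$. Then $j(D_k)$ is nonincreasing and takes at most $\operatorname{Sz}(\delta)$ values. If $j(D_{k-1})=j(D_{k+1})$, then $\|y(D_k)-y(D_{k+1})\|\le\delta$.*

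*Proof.* The first assertion holds because the sets decrease. In the second, both centres belong to $D_k\cap B_\delta^{j(D_{k-1})}$. □

**Lemma 2.3.** [23] *Let $\Sigma$ be a nonempty polytope, and let $\psi:\Sigma\times B\to\mathbb R$ be affine in each variable. Then $\min_\Sigma\sup_B\psi=\sup_B\min_\Sigma\psi$.*

Below, $e_i$ are the unit vectors of $\mathbb R^n$, $\mathbf 1=(1,\dots,1)$, and $\gamma_1,\dots,\gamma_n$ are independent standard Gaussian variables.

**Lemma 2.4.** *Let $F:\ell_\infty^n\to\ell_1^n$ be monotone and $1$-Lipschitz, and let $X_i=x_i+v_i\gamma_i$ with $v_i\ge0$.*

i. *There are $w_i\ge0$ with $\sum_iw_i\le1$ and $\mathbb E[\gamma_iF_i(X)]=v_iw_i$.*

ii. *Let $I$ be a set of $L$ indices on which $v_i>0$, $|x_i|\le1$ and $x_i^2\le\frac12v_i^2\log L$. Then*

$$\sum_{i\in I}\mathbb E\|F(X-x_ie_i)-F(X)\|_1\le\sqrt2\,L^{3/4}.$$

*Proof.* By mollification we may assume that $F$ is smooth. Let $\epsilon$ be a vector of independent random signs.

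i. Gaussian integration by parts gives the identity with $w_i=\mathbb E\,\partial_iF_i(X)\ge0$. At every point, $\sum_i\partial_iF_i=\mathbb E_\epsilon\langle F'\epsilon,\epsilon\rangle\le1$.

ii. The Minkowski and Khintchine inequalities give, at every point,

$$\Big(\sum_i\|\partial_iF\|_1^2\Big)^{1/2}\le\sum_k\Big(\sum_i|\partial_iF_k|^2\Big)^{1/2}\le\sqrt2\,\mathbb E_\epsilon\|F'\epsilon\|_1\le\sqrt2 .$$

For $0\le t\le1$, the law of $X-tx_ie_i$ has a density $f_i$ with respect to the law of $X$, and $\mathbb Ef_i(X)^2=\exp(t^2x_i^2/v_i^2)\le L^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in I}\mathbb E\|\partial_iF(X-tx_ie_i)\|_1=\mathbb E\sum_{i\in I}f_i(X)\|\partial_iF(X)\|_1\le\sqrt2\,L^{3/4}.$$

Integration in $t$ completes the proof. □

A map $F:\mathbb R^n\to\mathbb R^n$ is called a *chain* if, for every $k\le n$,

$$x_k=\dots=x_n=0\quad\Longrightarrow\quad F_j(x)=0\ \text{ for all } j>k. \tag{2.1}$$

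## 3. PROPOSED METHODS

Both methods end with the same step.

**Output step.** Let $X$ be the finite set of all points at which $A$ was evaluated. Among the probability vectors $\lambda$ on $X$ with $\sum_y\lambda_yy\in B$, choose one that minimizes

$$\sup_{u\in B}\sum_{y\in X}\lambda_y\langle Ay,y-u\rangle,$$

and return $\bar x=\sum_y\lambda_yy$.

Monotonicity and Lemma 2.3 give

$$\operatorname{gap}(\bar x)\le\sup_{u\in B}\ \min_\lambda\ \sum_{y\in X}\lambda_y\langle Ay,y-u\rangle, \tag{3.1}$$

where the minimum is over the same probability vectors.

**Algorithm 3.1** (for reflexive $E$).

*Initialization:* Choose $\delta,\eta>0$ and an integer $n\ge\operatorname{Sz}(\delta)$. Set $\mathcal D_0=\{B\}$.

*Iterative step for $k=0,\dots,3n-1$.*

Step 1. Evaluate $A$ at the centres $y(D)$, $D\in\mathcal D_k$.

Step 2. Take an $(Ay(D),\eta)$-splitting of each $D\in\mathcal D_k$, and let $\mathcal D_{k+1}$ consist of all the resulting sets.

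Finish with the output step.

**Algorithm 3.2** (for $E=c_0$, $E^*=\ell_1$).

*Initialization:* Choose a positive integer $\rho$ and set $d_0=0$.

*Iterative step for $k=1,\dots,N$.*

Step 1. Evaluate $A$ at all vectors supported in $\{1,\dots,d_{k-1}\}$ whose coordinates belong to $\rho^{-2}\mathbb Z\cap[-\rho,\rho]$.

Step 2. Choose $d_k>d_{k-1}$ such that $\sum_{i>d_k}|(Ay)_i|\le\rho^{-2}$ for all these vectors $y$.

Finish with the output step.

## 4. MAIN RESULTS

We begin with the upper bound in reflexive spaces.

**Lemma 4.1.** *The output of Algorithm 3.1 satisfies $\operatorname{gap}(\bar x)\le\delta^2+2\eta$.*

*Proof.* Fix $u\in B$. Choose sets $D_k\in\mathcal D_k$ containing $u$, for $0\le k\le3n$, each in the splitting of its predecessor. Put $y_k=y(D_k)$.

By Lemma 2.2, four consecutive sets $D_{k-2},\dots,D_{k+1}$ have the same depth. Hence $\|y_{k-1}-y_k\|\le\delta$ and $\|y_k-y_{k+1}\|\le\delta$. Since $y_k,y_{k+1}\in D_k$ and $y_{k+1},u\in D_{k+1}$, we have

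$$\begin{aligned}\langle Ay_k,y_k-u\rangle&=\langle Ay_k-Ay_{k-1},y_k-y_{k+1}\rangle+\langle Ay_{k-1},y_k-y_{k+1}\rangle+\langle Ay_k,y_{k+1}-u\rangle\\&\le\delta^2+2\eta .\end{aligned}$$

Now apply (3.1). □

For the lower bounds we construct a strongly monotone map on the orthant and then invert it. Fix $0<\alpha\le\frac12$ and put $\beta=\frac{1+\alpha}{1-\alpha}\in(1,3]$. For $P\in\mathbb R^n_+$, with the convention $0/0=0$, set

$$T_j=\sum_{l\ge j}P_l,\qquad \theta_j=P_j/T_j,\qquad a_j=\theta_j^{1+\alpha}.$$

Define $H^i(P)\in\mathbb R^n$ by $H^i_l=0$ for $l<i$ and

$$H^i_l=\beta(T_l\theta_l^\alpha-P_l)+\sum_{j=i}^l\Big[(2\beta-\theta_j^\alpha)P_j+\frac{T_j^2-T_{j+1}^2}{T_i}\Big],\qquad l\ge i. \tag{4.1}$$

Then $0\le H_l^i\le10\,T_i$, and both $H^i$ and $a_iH^i$ are continuous on $\mathbb R^n_+$.

**Lemma 4.2.** *Let $P$ have positive coordinates, let $h\in\mathbb R^n$, and let a dot denote differentiation at $P$ in the direction $h$. Put*

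$$t_j=\sum_{l\ge j}h_l,\qquad w_j=\theta_j^{\alpha-1}h_j^2+a_jt_j^2,\qquad Q_i=\langle\dot H^i,h\rangle .$$

*Then*

$$Q_i\ge\alpha\sum_{j\ge i}w_j,\qquad |\dot a_i\langle H^i,h\rangle|\le\frac12a_iQ_i+\frac{200}{\alpha}w_i. \tag{4.2}$$

*Proof.* All sums in this proof are over $j\ge i$. Put

$$S=\sum w_j,\qquad U=\frac1{T_i}\sum P_jt_j^2,\qquad V=\sum(T_j^2-T_{j+1}^2)t_j .$$

Then $\sum P_j|t_j|\le T_i\sqrt U$ and $|V|\le2T_i^2\sqrt U$. By (4.1),

$$\langle H^i,h\rangle=\sum\big[\beta(T_j\theta_j^\alpha-P_j)h_j+(2\beta-\theta_j^\alpha)P_jt_j\big]+V/T_i. \tag{4.3}$$

The derivatives of $T_j\theta_j^\alpha$ and $P_j\theta_j^\alpha$ are, respectively,

$$\alpha\theta_j^{\alpha-1}h_j+(1-\alpha)\theta_j^\alpha t_j\quad\text{and}\quad(1+\alpha)\theta_j^\alpha h_j-\alpha a_jt_j .$$

When (4.3) is differentiated, the terms $\theta_j^\alpha h_jt_j$ cancel by the choice of $\beta$. Also $2h_jt_j-h_j^2=t_j^2-t_{j+1}^2$. So the derivative of the sum in (4.3) equals

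$$\alpha\sum(\beta\theta_j^{\alpha-1}h_j^2+a_jt_j^2)+\beta t_i^2\ \ge\ \alpha S+t_i^2 .$$

Next, using $2t_jt_{j+1}\le t_j^2+t_{j+1}^2$, we get

$$\dot V=2\sum(T_jt_j-T_{j+1}t_{j+1})t_j\ge\sum\big(P_jt_j^2+T_jt_j^2-T_{j+1}t_{j+1}^2\big)=T_i(U+t_i^2).$$

The derivative of $V/T_i$ is $\dot V/T_i-Vt_i/T_i^2$. Therefore

$$Q_i\ge\alpha S+U+2t_i^2-2|t_i|\sqrt U\ge\alpha S+U/2\ge\alpha(S+U).$$

This proves the first inequality.

Since $\sum T_j^2a_j\le\sum T_jP_j\le T_i^2$, the Cauchy–Schwarz inequality gives $\sum T_j\theta_j^\alpha|h_j|\le T_i\sqrt S$. Hence, by (4.3),

$$|\langle H^i,h\rangle|\le3T_i\sqrt S+8T_i\sqrt U\le9T_i\sqrt{Q_i/\alpha}.$$

Moreover,

$$T_i|\dot a_i|=(1+\alpha)\theta_i^\alpha|h_i-\theta_it_i|\le\tfrac32\sqrt{2a_iw_i}.$$

Thus $|\dot a_i\langle H^i,h\rangle|\le20\sqrt{a_iQ_i\,w_i/\alpha}$, which gives the second inequality. □

**Lemma 4.3.** *Let $n\ge2$, $3\le p\le\infty$ and $1/p+1/q=1$. There are a chain $F:\mathbb R^n\to\mathbb R^n$ and numbers $\Lambda,\kappa>0$ such that*

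a. *$\langle F(x)-F(y),x-y\rangle\ge\Lambda^{-1}\|F(x)-F(y)\|_q^2$ for all $x,y$;*

b. *$F_j(x)\le0$ always, and $F_j(x)=0$ if $x_j>1$;*

c. *$\|F(x)\|_1\ge\kappa$ if $x_n\le\frac12$.*

*If $p<\infty$, then $\Lambda$ and $\kappa$ depend only on $p$. If $p=\infty$, then $\kappa=1/40$ and $\Lambda\le C\log^2n$ with $C$ absolute.*

*Proof.* Let $\Delta=\mathbb R_+^n$ if $p<\infty$, and $\Delta=\{P\in\mathbb R^n_+:\|P\|_1\le1\}$ if $p=\infty$. We first construct a continuous map $G:\Delta\to\mathbb R^n$ such that

(G1) $\langle G(P)-G(P'),P-P'\rangle\ge\Lambda^{-1}\|P-P'\|_q^2$;

(G2) $0\le G_l(P)\le K_0\|P\|_1+\frac14$ for some constant $K_0\ge1$;

(G3) if $P_j=0$ for all $j>k$, then $G_l(P)\ge G_k(P)$ for all $l>k$.

For (G1) it suffices to prove $\langle\dot G,h\rangle\ge\Lambda^{-1}\|h\|_q^2$ in the interior of $\Delta$.

*The case $p<\infty$.* Take $\alpha=q-1$, $K=400/\alpha^2$ and

$$G=KH^1+\sum_{i=1}^na_iH^i .$$

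Since $a_iT_i\le P_i$, (G2) holds with $K_0=10(K+1)$. Suppose that $P$ vanishes after $k$. Then $T_k\theta_k^\alpha=P_k$, so $H_l^i=H^i_k$ for $i\le k<l$, while $H^i=0$ for $i>k$. This gives (G3).

Put $b_j=1+\sum_{i\le j}a_i$. By (4.2),

$$\langle\dot G,h\rangle\ge\Big(K\alpha-\frac{200}\alpha\Big)\sum_jw_j+\frac12\sum_ia_iQ_i\ge\frac\alpha2\sum_jb_j\theta_j^{\alpha-1}h_j^2 .$$

The weights on the right satisfy

$$\sum_j(b_j\theta_j^{\alpha-1})^{-\beta}=\sum_j\frac{a_j}{b_j^\beta}\le\int_1^\infty b^{-\beta}\,db\le\frac1\alpha .$$

Since $\beta=q/(2-q)$, Hölder's inequality gives

$$\|h\|_q^2\le\alpha^{-1/\beta}\sum_jb_j\theta_j^{\alpha-1}h_j^2 .$$

Hence (G1) holds with $\Lambda=2/\alpha^2$.

*The case $p=\infty$.* Take $\alpha=1/(2+\log n)$ and $\tau=1/(52n)$. Form $H^1$ in dimension $n+1$, with the last coordinate fixed at $\tau$, and put

$$G_l(P)=H^1_l(P,\tau)+3\tau l,\qquad l\le n .$$

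Then (G2) holds with $K_0=10$. If $P_j=0$ for $k<j\le n$, then for $k<l\le n$,

$$H_k^1-H_l^1=\beta(T_k\theta_k^\alpha-P_k)\le3\tau .$$

This gives (G3).

We have $\theta_j^{1-\alpha}\le n^\alpha(\theta_j+1/n)$ and $\theta_j\le\log(T_j/T_{j+1})$. Therefore

$$\sum_{j\le n}\theta_j^{1-\alpha}\le e\big(1+\log(1+52n)\big).$$

By (4.2) and the Cauchy–Schwarz inequality, $\langle\dot G,h\rangle\ge\alpha\|h\|_1^2/\sum_{j\le n}\theta_j^{1-\alpha}$. Hence (G1) holds with $\Lambda\le C\log^2n$.

*Inversion.* By (G1), for each $x\in\mathbb R^n$ there is a unique $P\in\Delta$ with

$$\langle G(P)+x-\mathbf 1,P'-P\rangle\ge0,\quad\forall P'\in\Delta. \tag{4.4}$$

Define $F(x)=-P$. Adding the inequalities (4.4) for two points gives (a).

Condition (4.4) means that there is $\nu\ge0$ such that

$$G_j(P)+\nu\ge1-x_j\ \text{ for all } j,\quad\text{with equality if } P_j>0. \tag{4.5}$$

Here $\nu=0$ unless $p=\infty$ and $\|P\|_1=1$. Together with (G2), this gives (b), and (c) with $\kappa=1/(4K_0)$.

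Finally, let $x_k=\dots=x_n=0$. Solve (4.4) on the face of $\Delta$ where $P_j=0$ for $j>k$. The solution satisfies (4.5) for $j\le k$. For $l>k$, (G3) gives

$$G_l(P)+\nu\ge G_k(P)+\nu\ge1=1-x_l .$$

So it solves (4.4) on all of $\Delta$, and $F$ is a chain. □

**Lemma 4.4.** *Let $n=N+1$, let $p,\Lambda,\kappa$ be as in Lemma 4.3, and let $M,\vartheta>0$. Suppose that a rule assigns functionals $g_1,\dots,g_n\in E^*$ to all finite sets $X_1,\dots,X_n\subset E$ in such a way that*

1. *$g_k$ depends only on $X_1,\dots,X_k$ and vanishes on these sets;*
2. *$\|(g_k(x))_k\|_p\le M\|x\|$ for all $x\in E$;*
3. *some $x^*\in B$ satisfies $\vartheta\le g_k(x^*)\le2\vartheta$ for all $k$.*

*Then*

$$R_N(E)\ge\frac{\kappa\vartheta^2}{28\Lambda M^2}.$$

*If the rule is available only for singletons, the same bound holds for $R_N^1(E)$.*

*Proof.* Fix a method. Let $X_1,\dots,X_N$ be its queries and let $X_n=\{\bar x\}$. We answer according to

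$$A=a\,S^*\circ F\circ S,\qquad Sx=\frac2\vartheta(g_k(x))_{k\le n},\qquad a=\frac{\vartheta^2}{4\Lambda M^2}.$$

This is not circular. If $x\in X_k$, then $(Sx)_j=0$ for $j\ge k$, whatever is chosen later. By (2.1), $Ax$ is then determined by $g_1,\dots,g_k$.

Property (a) gives $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$, so $A$ is monotone and $1$-Lipschitz. Since $Sx^*\in[2,4]^n$, property (b) gives $Ax^*=0$, so (1.1) is solvable.

Put $u=\frac78\bar x+\frac18x^*$. Since $g_n(\bar x)=0$, we have $(Su)_n\le\frac12$. Wherever $F_j(Su)\ne0$, we have $(Su)_j\le1$ and $(Sx^*)_j\ge2$. By (b) and (c),

$$\langle Au,\bar x-u\rangle=\frac a7\langle F(Su),Su-Sx^*\rangle\ge\frac{a\kappa}7 .\qquad\square$$

**Theorem 4.5.** *For every real Banach space $E$ there is $c_E>0$ such that the following holds for all $N\ge3$.*

i. *If $E$ is reflexive and $\delta_N(E)\to0$, then*
$$c_E\,\delta_N(E)^2\le R_N(E)\le25\,\delta_N(E)^2 .$$

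ii. *Otherwise, $R_N(E)\ge c_E(\log N)^{-2}$.*

*Proof.* The upper bound follows from Lemmas 4.1 and 2.1(i), which give $R_N\le\delta_{\lfloor N/3\rfloor}^2\le25\delta_N^2$. For the lower bounds we put $n=N+1$ and construct the rule required in Lemma 4.4.

*Nonreflexive spaces.* Choose $\xi\in E^{**}$ with $\|\xi\|<1$ and $\operatorname{dist}(\xi,E)>\frac12$. Let $Y_k$ be the span of $X_1,\dots,X_k$. The norm of $\xi$ on $Y_k^\perp$ equals $\operatorname{dist}(\xi,Y_k)>\frac12$. So there is $g_k\in Y_k^\perp$ with $\|g_k\|\le1$ and $\xi(g_k)=\frac12$. Helly's lemma gives $x^*\in B$ with $g_k(x^*)=\frac12$ for all $k\le n$. Lemma 4.4 with $p=\infty$ and $M=1$ proves (ii) in this case.

*Reflexive spaces.* We may assume $\delta_n>0$, since otherwise we are in case (i) with $\delta_N=0$. Let $0<\delta<\delta_n$ and choose $x_0\in B_\delta^n$. At step $k$ we have $x_{k-1}\in B_\delta^{n-k+1}$. Let $Y_k$ be any finite-dimensional subspace containing $X_1,\dots,X_k$ and $x_{k-1}$.

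Choose finitely many norm-one functionals $f$ such that $\max_f|f(y)|\ge\frac45\|y\|$ on $Y_k$. By the definition of the derived set, there is $x_k\in B_\delta^{n-k}$ such that $h=x_k-x_{k-1}$ satisfies

$$\|h\|>\frac\delta2,\qquad\max_f|f(h)|<\frac\delta{25},\qquad|g_j(h)|\le\frac\delta{30n}\quad(j<k).$$

Suppose that $\|h-y\|<\delta/5$ for some $y\in Y_k$. Then $\|y\|>3\delta/10$ and $\max_f|f(y)|<6\delta/25$, which contradicts the choice of the functionals. Hence $\operatorname{dist}(x_k,Y_k)=\operatorname{dist}(h,Y_k)\ge\delta/5$.

Choose $g_k\in Y_k^\perp$ with $\|g_k\|\le1$ and $g_k(x_k)=\delta/5$. At the end, $|g_k(x_n)-\delta/5|\le\delta/30$ for every $k$. So conditions 1 and 3 of Lemma 4.4 hold with $x^*=x_n$ and $\vartheta=\delta/6$. If $\inf_N\delta_N>0$, then the choice $p=\infty$, $M=1$ completes the proof of (ii).

*An $\ell_p$ estimate in case* (i). Let $C,r$ be as in Lemma 2.1(ii), and put $p=\max\{3,r+1\}$. For each scale $t=2^{-i}$, $1\le i\le n$, we maintain finite covers $\mathcal D^t_k$ of $B$, with depths, centres and splittings taken at scale $t$. Start with $\mathcal D_1^t=\{B\}$. At step $k$, include in $Y_k$ the centres of all members of all the covers $\mathcal D_k^t$. After $g_k$ is chosen, obtain $\mathcal D_{k+1}^t$ by $(g_k,t)$-splittings.

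Fix $u\in B$ and $t$. Follow a sequence of sets containing $u$ through these splittings, and let $y_k$ be their centres. Since $g_k(y_k)=0$,

$$|g_k(u)|\le|g_k(u-y_{k+1})|+|g_k(y_{k+1}-y_k)|\le t+\|y_{k+1}-y_k\|.$$

By Lemma 2.2, $|g_k(u)|>2t$ for at most $2\operatorname{Sz}(t)$ indices $k$. Consequently,

$$\sum_{k\le n}|g_k(u)|^p\le\sum_{i=1}^n2C\,2^{ir}\,2^{(2-i)p}+n2^{(1-n)p}\le M^p,$$

where $M$ depends only on $E$.

Apply Lemma 4.4 with this finite $p$, and let $\delta$ increase to $\delta_n$. Since $\delta_{N+1}\ge\delta_{2N}\ge\delta_N/2$, the lower bound in (i) follows. □

We next show that the square of the logarithm cannot be improved.

**Lemma 4.6.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $F:\ell_\infty^n\to\ell_1^n$ be a monotone $1$-Lipschitz chain with $\|F(0)\|_1\le1$. Then there is a possibly degenerate Gaussian vector $X$ such that*

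$$X_n=0,\qquad\mathbb EX\in[0,1]^n,\qquad\mathbb E\langle F(X),X-\mathbf 1\rangle<\frac{C_0}{\log^2n}.$$

*Proof.* Let $\varepsilon$ be the infimum of the last expectation over Gaussian vectors satisfying the first two conditions. Taking $X=0$ gives $\varepsilon\le1$, so we may assume that $n$ is large. By (2.1) we may restrict $F$ to an initial set of coordinates, and so assume that $n=m^{34}$ for a large integer $m$. We may also assume $\varepsilon\ge1/m$. Below, $C$ denotes absolute constants.

*Step 1. A family of auxiliary problems.* Divide the coordinates into consecutive blocks $I_1,\dots,I_{m^2}$ of size $L=m^{32}$. Put

$$\sigma^2=\frac1{\log m},\qquad\zeta_1=0,\qquad\zeta_b=\sigma\sum_{i\in I_{b-1}}\gamma_ie_i\quad(b\ge2).$$

For $z=(x,t)\in\mathbb R^n\times\mathbb R^{m^2}$, let $X(z)=x+\sum_bt_b\zeta_b$. Define a continuous monotone map $\Phi$ by

$$\langle\Phi(z),z'\rangle=\mathbb E\langle F(X(z)),X(z')\rangle .$$

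All points used below have coordinates in $[0,1]$. For such points, $\|X(z)\|_\infty$ and $\|X(z)-X(z')\|_\infty$ are at most $\Xi=1+\sigma\max_i|\gamma_i|$. Since $\sigma^2\log n=34$, we have $\mathbb E\,\Xi^2\le C$.

The $b$-th *group* of variables is $((x_i)_{i\in I_b},t_b)$. For $0\le s\le1$, let $Z_b(s)$ be the polytope in these variables given by

$$0\le t_b\le s,\qquad0\le x_i\le\min\{1,s+t_b\}\quad(i\in I_b).$$

For $\tau=1,\dots,m^2$, put

$$s_b^\tau=1-e^{-(\tau-b)_+/m},\qquad Z^\tau=\prod_bZ_b(s_b^\tau).$$

Let $z^\tau$ solve the VI for $\Phi$ on the compact convex set $Z^\tau$. With $X=X(z^\tau)$, set

$$M_b^\tau=\sum_{i\in I_b}\big(-\mathbb EF_i(X)\big)_+,\qquad W_b^\tau=\mathbb E\langle F(X),\zeta_b\rangle .$$

By Lemma 2.4(i), $W_b^\tau\ge0$. The vector $X$ vanishes on the blocks $I_b$ with $b\ge\tau$. Hence $X_n=0$, and $M_b^\tau=0$ for $b>\tau$.

The maximum over $Z_b(s)$ of the $b$-th component of the functional $-\Phi(z^\tau)$ is the concave function

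$$\varphi_b^\tau(s)=M_b^\tau s+(M_b^\tau-W_b^\tau)_+\min\{s,1-s\}.$$

For $s=s_b^\tau$, the $b$-th group of $z^\tau$ attains this maximum. Let $\mu_b^\tau\in[0,2M_b^\tau]$ be the right derivative of $\varphi_b^\tau$ at $s_b^\tau$. Since $\varphi_b^\tau(1)=M_b^\tau$,

$$\varepsilon\le\mathbb E\langle F(X),X-\mathbf 1\rangle\le\sum_b\big(\varphi_b^\tau(1)-\varphi_b^\tau(s_b^\tau)\big)\le\sum_b\mu_b^\tau(1-s_b^\tau)=:\Gamma_\tau. \tag{4.6}$$

Also $\Gamma_\tau\le2\,\mathbb E\|F(X)\|_1\le C$.

*Step 2. A lower bound for the most recent $M_b$.* Let $\upsilon=\tau-j\ge1$ with $j\ge1$. Monotonicity of $\Phi$ and concavity give

$$\begin{aligned}0&\le\langle\Phi(z^\tau)-\Phi(z^\upsilon),z^\tau-z^\upsilon\rangle\\&\le\sum_b\big[\varphi_b^\tau(s_b^\upsilon)-\varphi_b^\tau(s_b^\tau)+\varphi_b^\upsilon(s_b^\tau)-\varphi_b^\upsilon(s_b^\upsilon)\big]\le\sum_b(\mu_b^\upsilon-\mu_b^\tau)(s_b^\tau-s_b^\upsilon).\end{aligned}$$

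The terms of the last sum with $b>\upsilon$ are nonpositive. For $b\le\upsilon$,

$$s_b^\tau-s_b^\upsilon=(1-e^{-j/m})(1-s_b^\upsilon)=(e^{j/m}-1)(1-s_b^\tau).$$

It follows that

$$\Gamma_\tau\le e^{-j/m}\Gamma_{\tau-j}+2\sum_{a=0}^{j-1}M^\tau_{\tau-a}. \tag{4.7}$$

From now on, fix $\tau$ maximizing $e^{\tau/(2m)}\Gamma_\tau$, and omit the superscript $\tau$. All the numbers $\Gamma_1,\dots,\Gamma_{m^2}$ lie in $[1/m,C]$, so $\tau>m$ when $m$ is large. By maximality, $\Gamma_{\tau-j}\le e^{j/(2m)}\Gamma_\tau$. Hence (4.6) and (4.7) give

$$\sum_{a=0}^{j-1}M_{\tau-a}\ge\frac{\varepsilon j}{8m},\qquad1\le j\le m. \tag{4.8}$$

Let $k$ be the first index of $I_\tau$. By (2.1), $F_j(X)=0$ for $j>k$, and $F_k(X-X_{k-1}e_{k-1})=0$. Since $t_\tau=0$, we have $0\le X_{k-1}=x_{k-1}\le2s_{\tau-1}$. Thus

$$M_\tau\le2/m. \tag{4.9}$$

*Step 3. Comparison of $M_b$ and $W_b$.* Let $b=\tau-a$ with $1\le a\le m/2$. Then $\frac1{2m}\le s_b\le\frac am\le\frac12$ and $s_{b-1}\le2s_b$. We claim that

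$$M_b\le W_b+Cm^{-3}. \tag{4.10}$$

We may assume $M_b>W_b$. The maximizing property of $z$ then forces $t_b=s_b$.

For $i\in I_{b-1}$, consider the face of $Z$ on which $x_j=0$ for $j\ge i$ and $t_{b'}=0$ for $b'\ge b$. Let $z^{(i)}$ solve the VI for $\Phi$ on this face, and put $Y=X(z^{(i)})$. Let $\hat z$ be the point of the face obtained from $z$ by setting these variables to zero. With $X'=X-x_ie_i$, we have

$$X'-X(\hat z)=\sum_{j>i}x_je_j+\sum_{b'\ge b}t_{b'}\zeta_{b'} .$$

Since $Y_j=0$ for $j\ge i$, the first sum is annihilated by $F(Y)$. The second sum is centred and independent of $Y$. By monotonicity,

$$\mathbb E\langle F(X'),X'-Y\rangle\ge\mathbb E\langle F(Y),X'-Y\rangle=\langle\Phi(z^{(i)}),\hat z-z^{(i)}\rangle\ge0 .$$

On the other hand, every group contributes a nonpositive term to $\langle\Phi(z),z-z^{(i)}\rangle$, and group $b$ contributes $-\varphi_b(s_b)$. Hence

$$\mathbb E\langle F(X),X-Y\rangle\le-s_bM_b .$$

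Put $D_i=\|F(X-x_ie_i)-F(X)\|_1\le1$. Subtracting the last two inequalities, we obtain

$$s_bM_b\le\mathbb E[D_i\,\Xi]+\mathbb E|F_i(X)|. \tag{4.11}$$

On $I_{b-1}$, the coordinates of $X$ have standard deviation $\sigma s_b$ and means $x_i\le2s_{b-1}\le4s_b$. Since $16/\sigma^2=\frac12\log L$, Lemma 2.4(ii) applies. It shows that the average of $\mathbb ED_i^2$ over $i\in I_{b-1}$ is at most $\sqrt2L^{-1/4}$.

Average (4.11) over $i$ and use the Cauchy–Schwarz inequality. This gives

$$s_bM_b\le CL^{-1/8}+C/L\le Cm^{-4},$$

and (4.10) follows.

*Step 4. Summation.* Since $t_b\le s_b$, Lemma 2.4(i) gives $\sum_{b<\tau}W_b/s_b\le\sigma^2$. Together with (4.10), this yields

$$\sum_{1\le a\le m/2}\frac maM_{\tau-a}\le\frac1{\log m}+\frac Cm .$$

Because $\sum_{j>a}j^{-2}\le1/a$, inequalities (4.8) and (4.9) show that the left side is at least

$$\sum_{\sqrt m\le j\le m/2}\frac m{j^2}\sum_{a=1}^{j-1}M_{\tau-a}\ \ge\ \frac\varepsilon8\sum_{\sqrt m\le j\le m/2}\frac1j-\frac C{\sqrt m}.$$

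Hence $\varepsilon\le C/\log^2m$, which proves the lemma. □

**Theorem 4.7.** *For $N\ge3$, $R_N(c_0)\asymp(\log N)^{-2}$. The upper bound is attained by Algorithm 3.2 with $\rho$ depending only on $N$.*

*Proof.* The lower bound is Theorem 4.5(ii). For the upper bound, put $n=N-1$. Call $F:\ell_\infty^n\to\ell_1^n$ *$\rho$-admissible* if it is monotone and $1$-Lipschitz, $\|F(0)\|_1\le1+\rho^{-2}$, and

$$\sum_{j>k}|F_j(\xi)|\le2\rho^{-2}\quad\text{whenever }\|\xi\|_\infty\le\rho\text{ and }\xi_k=\dots=\xi_n=0 .$$

We claim that, for all large $\rho$, every $\rho$-admissible $F$ admits a random vector $\xi$ with

$$\|\xi\|_\infty\le\rho,\quad\xi_n=0,\quad\mathbb E\xi\in[0,1]^n,\quad\mathbb E\langle F(\xi),\xi-\mathbf 1\rangle<C_0/\log^2n. \tag{4.12}$$

Suppose not. By the Arzelà–Ascoli theorem, a sequence of counterexamples with $\rho\to\infty$ has a locally uniformly convergent subsequence. Its limit satisfies the hypotheses of Lemma 4.6. Take the Gaussian vector $X$ given by that lemma, and replace it by its mean on the event that $\|X-\mathbb EX\|_\infty$ exceeds a large constant. The mean is unchanged by symmetry, and the strict inequality persists by dominated convergence. This bounded vector satisfies (4.12) for all late members of the subsequence, a contradiction.

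Run Algorithm 3.2 with such a $\rho$. By Lipschitz continuity, for $k\le N$,

$$\sum_{i>d_k}|(Ay)_i|\le2\rho^{-2}\quad\text{if }\|y\|\le\rho\text{ and }y\text{ is supported in }[1,d_{k-1}]. \tag{4.13}$$

Fix $u\in B$, and let $u_k$ be its restriction to the indices in $(d_{k-1},d_k]$. Put

$$y(\xi)=u_1+\sum_{j=1}^n\xi_ju_{j+1},\qquad F_j(\xi)=\langle Ay(\xi),u_{j+1}\rangle .$$

The $u_k$ have disjoint supports and norm at most one, so $F$ is monotone and $1$-Lipschitz. Also $\|F(0)\|_1\le\|Au_1-A0\|+\rho^{-2}$. By (4.13), $F$ is $\rho$-admissible.

Take $\xi$ as in (4.12) and put $y=y(\xi)$. Then $\mathbb Ey\in B$, $\|y\|\le\rho$, and $y$ is supported in $[1,d_{N-1}]$. By (4.13),

$$\mathbb E\langle Ay,y-u\rangle\le C_0/\log^2n+2\rho^{-2}.$$

Round $y$ randomly to a point $\hat y$ of the last grid so that $\mathbb E[\hat y\mid y]=y$ and $\|\hat y-y\|\le\rho^{-2}$. Then

$$\mathbb E\langle A\hat y,\hat y-u\rangle=\mathbb E\langle Ay,y-u\rangle+\mathbb E\langle A\hat y-Ay,\hat y-u\rangle\le\frac{C_0}{\log^2n}+\frac{\rho+3}{\rho^2}.$$

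The law of $\hat y$ is one of the probability vectors in (3.1). Taking $\rho$ large completes the proof. □

## 5. APPLICATIONS

Let $E$ be smooth and $q$-uniformly convex, $q\ge2$. Let $J_q$ be the derivative of $\|\cdot\|^q/q$. By [24], there is $c>0$ such that

$$D(y,x):=\tfrac1q\|y\|^q-\tfrac1q\|x\|^q-\langle J_qx,y-x\rangle\ge c\|y-x\|^q,\quad\forall x,y\in E .$$

For $q=2$, the following recursion is the Popov subgradient extragradient algorithm of [6], applied to VI (1.1).

**Algorithm 5.1.** *Initialization:* Set $x_1=y_0=0$ and $\lambda=\frac c2N^{2/q-1}$.

*Iterative step for $k\ge1$.*

Step 1. Compute $y_k=\arg\min_{y\in B}\{\lambda\langle Ay_{k-1},y\rangle+D(y,x_k)\}$, and put

$$T_k=\{z\in E:\langle J_qx_k-\lambda Ay_{k-1}-J_qy_k,z-y_k\rangle\le0\}.$$

Step 2. Compute $x_{k+1}=\arg\min_{y\in T_k}\{\lambda\langle Ay_k,y\rangle+D(y,x_k)\}$.

Return $\bar x=\frac1N\sum_{k=1}^Ny_k$. This requires only the values $Ay_0,\dots,Ay_{N-1}$.

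The next estimate follows the standard argument for averaged iterates (compare [7, 25]).

**Lemma 5.2.** *Algorithm 5.1 gives $\operatorname{gap}(\bar x)\le(4+c^{-1})N^{-2/q}$.*

*Proof.* Put $a_k=\|x_{k+1}-y_k\|$ and $b_k=\|y_k-x_k\|$, so that $a_0=0$. Optimality of $y_k$ gives $B\subset T_k$. For $u\in B$, optimality of $x_{k+1}$ and the inclusion $x_{k+1}\in T_k$ give

$$\lambda\langle Ay_k,x_{k+1}-u\rangle\le D(u,x_k)-D(u,x_{k+1})-D(x_{k+1},x_k),$$

$$\lambda\langle Ay_{k-1},y_k-x_{k+1}\rangle\le D(x_{k+1},x_k)-D(x_{k+1},y_k)-D(y_k,x_k).$$

Moreover, $\langle Ay_k-Ay_{k-1},y_k-x_{k+1}\rangle\le(b_k+a_{k-1})a_k$. Summing, we obtain

$$\lambda\sum_{k=1}^N\langle Ay_k,y_k-u\rangle\le\frac1q+\sum_{k=1}^N\big(2\lambda a_k^2-ca_k^q+2\lambda b_k^2-cb_k^q\big).$$

The function $2\lambda t^2-ct^q$ is nonpositive for $t\ge N^{-1/q}$ and at most $c/N$ for $0\le t\le N^{-1/q}$. So the right side is at most $\frac12+2c$. Divide by $\lambda N$ and use monotonicity. □

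**Corollary 5.3.** *Let $1<p<\infty$ and $N\ge3$.*

i. *$R_N(L_p[0,1])\asymp R_N^1(L_p[0,1])\asymp N^{-2/\max\{p,2\}}$, and Algorithm 5.1 attains this order.*

ii. *$R_N(\ell_p)\asymp N^{-2/p}$, while $R^1_N(\ell_p)\asymp N^{-2/\max\{p,2\}}$.*

iii. *The space $E=(\bigoplus_n\ell_1^n)_{\ell_2}$, which has no equivalent uniformly convex norm, satisfies $R_N(E)\asymp N^{-1}$.*

*Proof.* Consider an infinite-dimensional $\ell_p$-sum of finite-dimensional spaces. Along every bounded weakly null net $h$,

$$\|x+h\|^p=\|x\|^p+\|h\|^p+o(1).$$

By induction, $B_\delta^j$ contains $\{x:\|x\|^p<1-j(\delta/2)^p\}$ and is contained in $\{x:\|x\|^p\le1-j(\delta/2)^p\}$. Hence $\delta_N=2N^{-1/p}$. Theorem 4.5 now gives (iii) and the first part of (ii).

The spaces $L_p[0,1]$ and $\ell_p$ are smooth and $\max\{p,2\}$-uniformly convex, so Lemma 5.2 gives the upper bounds for $R_N^1$. In particular, case (ii) of Theorem 4.5 cannot hold for $L_p[0,1]$. This space contains isometric copies of $\ell_p$ and $\ell_2$, so $\delta_N(L_p[0,1])\ge2N^{-1/\max\{p,2\}}$. This proves (i).

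It remains to bound $R_N^1(\ell_p)$ from below when $p<2$. Put $n=N+1$. By Dvoretzky's theorem, the dual of $\ell_p$ has a $2n$-dimensional subspace with a Euclidean norm $|\cdot|$ such that $\frac12|g|\le\|g\|\le|g|$. At step $k$, choose a Euclidean unit vector $g_k$ in this subspace that is orthogonal to $g_1,\dots,g_{k-1}$ and vanishes at the first $k$ given points. This imposes at most $2n-1$ linear conditions.

Then $\|(g_k(x))_k\|_3\le\|(g_k(x))_k\|_2\le\|x\|$. Helly's lemma gives $x^*\in B$ with $g_k(x^*)=1/(3\sqrt n)$ for all $k$. Lemma 4.4, used with exponent $3$, gives a lower bound of order $1/N$. □

**Remark 5.4.** The operators constructed in Lemma 4.4 are inverse strongly monotone, depend on finitely many linear functionals, and have a zero in $B$. The bifunctions $f(x,y)=\langle Ax,y-x\rangle$ therefore satisfy conditions (B1)–(B4) and (B6) of [6] with $L_1=L_2=\frac12$. Hence all the lower bounds above also hold for that class of pseudomonotone equilibrium problems, when an evaluation at $x$ reveals the whole function $f(x,\cdot)$ and the error is measured by $\sup_{u\in B}f(u,\bar x)$.

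## REFERENCES

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. Mat. Metody 12 (1976), 747-756.

[2] L.D. Popov, A modification of the Arrow-Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845-848.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318-335.

[4] Yu.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, Cybernet. Systems Anal. 50 (2014), 271-277.

[5] D.V. Hieu, Modified subgradient extragradient algorithm for pseudomonotone equilibrium problems, Bull. Korean Math. Soc. 55 (2018), 1503-1521.

[6] F.U. Ogbuisi, Popov subgradient extragradient algorithm for pseudomonotone equilibrium problems in Banach spaces, J. Nonlinear Funct. Anal. 2019 (2019), Article ID 44.

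[7] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004), 229-251.

[8] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021), 1-35.

[9] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462 (2026).

[10] A. Vyas, B. Bullins, Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities, arXiv:2603.13491 (2026).

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

[12] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1-14.

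[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451-463.

[14] J. Diakonikolas, C. Guzmán, Lower bounds for parallel and randomized convex optimization, J. Mach. Learn. Res. 21 (2020), Paper 5.

[15] W. Szlenk, The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces, Studia Math. 30 (1968), 53-61.

[16] H. Knaust, E. Odell, Th. Schlumprecht, On asymptotic structure, the Szlenk index and UKK properties in Banach spaces, Positivity 3 (1999), 173-199.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71-120.

[19] R.C. James, Weak compactness and reflexivity, Israel J. Math. 2 (1964), 101-119.

[20] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52-78.

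[21] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis, Optimal approximation-smoothness tradeoffs for soft-max functions, Adv. Neural Inf. Process. Syst. 33 (2020).

[22] G. Lancien, A survey on the Szlenk index and some of its applications, Rev. R. Acad. Cienc. Ser. A Mat. 100 (2006), 209-235.

[23] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42-47.

[24] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127-1138.

[25] A. Rakhlin, K. Sridharan, Optimization, learning, and games with predictable sequences, Adv. Neural Inf. Process. Syst. 26 (2013).
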